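# Nearest Neighbor Estimation of Conditional Rényi Information for Arbitrary Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Póczos and Schneider [2012] proved that a $k$ nearest neighbor estimator of conditional Rényi-$\alpha$ information is $L_2$ consistent if the sample is split into four parts and the density is uniformly continuous and bounded above and below on a regular support. We cap the terms of their estimator at levels that depend only on their ranks. For $0<\alpha<1$ the new estimator is strongly consistent for every density, for any fixed $k$, with or without splitting. For densities on $[0,1]^d$ with $L_1$ smoothness $s\le2$, which may vanish, it attains the rate $N^{-\alpha s/(s+d)}$ without knowing $s$. We prove that this rate is minimax up to logarithms. For $\alpha>1$ we obtain consistency and rates under a known moment bound, and show that no estimator is consistent for all densities if the bound is unknown. We also give conditions under which the original estimator needs no splitting, and show that it can diverge for a Hölder density.

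## 1 Introduction

Conditional information measures the dependence that remains between two random variables once a third is known. It is used to look for confounders and to learn graphical models. In these tasks little is known about the underlying density, so guarantees that need few assumptions are the most useful.

Póczos and Schneider [2012] estimate conditional Rényi information by averaging ratios of nearest neighbor distances. Their Theorems 8 and 9 give asymptotic unbiasedness and $L_2$ consistency. The density must be uniformly continuous and bounded away from zero and infinity on a finite union of bounded convex sets, which excludes even the Gaussian. The four neighbor searches must also use disjoint parts of the sample. The authors asked whether these conditions can be weakened, whether the parts may overlap, and what the convergence rate is.

*Our aim is to answer these three questions with a fixed number of neighbors.* The conditions cannot simply be dropped, because a few very large terms can make the average diverge. However, Markov's inequality limits how large the $j$th largest term ought to be, and for $\alpha<1$ this limit is the same for all densities. Enforcing it costs one sort and makes every assumption on the density unnecessary. It also yields the minimax exponent over smoothness classes with no lower bound on the density.

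After reviewing earlier work in Section 2, we define the target in Section 3 and the estimators in Section 4. Section 5 states and proves the main theorems. Section 6 gives counterexamples, and Section 7 lists what remains open.

**Notation:** $\mathcal B(v,r)$ is a closed Euclidean ball, and $c_j$ is the volume of the unit ball of $\mathbb R^j$. For a random variable, $\|U\|_r=(\mathbb E|U|^r)^{1/r}$. The letters $G,G_1,\dots,G_4$ denote Gamma$(k,1)$ variables, independent of each other and of the data. The positive constants $c,C$ may change from line to line and never depend on the sample size.

## 2 Related work

Fixed-$k$ estimators of Rényi functionals go back to Leonenko et al. [2008]. Their laws of large numbers combine a local limit with uniform integrability, as in Penrose and Yukich [2003]. Rates for functionals of one or two densities were obtained by Singh and Póczos [2016] and Ryu et al. [2022] for fixed $k$, and by Berrett and Samworth [2023] for growing $k$. These results assume smoothness and restrict the regions of low density.

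In the conditional case, Singh and Póczos [2014] analyzed a kernel plug-in estimator for a variant of conditional Rényi information. Kandasamy et al. [2015] developed influence function estimators, including one for conditional Tsallis information, with error of order $N^{-2s/(2s+d)}+N^{-1/2}$. Both papers assume Hölder smoothness and lower bounds on the densities. Their rates are faster than ours, and Theorem 6 shows that such rates are unattainable when the density may vanish. Azadkia and Chatterjee [2021] estimate a different measure of conditional dependence without regularity assumptions.

For Shannon entropy, Han et al. [2020] found minimax rates for densities that may vanish. Jiao et al. [2018] showed that the fixed-$k$ entropy estimator attains them up to logarithms for $s\le2$. These are the models for our rate theorems. They do not apply here, since conditional Rényi information is not a sum of entropies.

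We borrow the cone argument of Stone [1977] and the moment matching method of Lepski et al. [1999] and Han et al. [2020]. Theorem 13 adapts an idea of Shah and Peters [2020], who hide dependence in the fine structure of the conditioning variable. Modifying the largest terms of an average is familiar in importance sampling [Ionides, 2008, Vehtari et al., 2024], and Ryu et al. [2022] truncate neighbor volumes at tuned levels. We are not aware of an earlier use of the rule (2) below.

## 3 Conditional Rényi Information

Let $W=(X,Y,Z)$ have density $p$ and law $P$ on $\mathbb R^d$, where $d=d_x+d_y+d_z$ and $d_x,d_y,d_z\ge1$. For $w=(x,y,z)$ define the four *blocks*
$$w^1=(x,y,z),\qquad w^2=(x,z),\qquad w^3=(y,z),\qquad w^4=z.$$
Let $d_i$, $P_i$ and $p_i$ be the dimension, law and density of $W^i$. Throughout, $\alpha>0$, $\alpha\ne1$ and $\gamma=1-\alpha$.

**Definition 1** (Conditional Rényi information). *Let*
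$$T=\left(\frac{p_2(W^2)\,p_3(W^3)}{p_1(W^1)\,p_4(W^4)}\right)^{\gamma},\qquad Q=\mathbb ET,\qquad I_\alpha^R(X,Y|Z)=\frac{\log Q}{\alpha-1}.$$

Our $Q$ is the $Q_3$ of Póczos and Schneider [2012]. Since $Q>0$, consistent estimators of $Q$ give consistent estimators of the conditional Rényi, Tsallis, Hellinger and Bhattacharyya information.

**Definition 2** (Moment condition). *For $q>1$, the density satisfies the $(q,M)$ moment condition if $\|T\|_q\le M$. We write $\theta=1-1/q$.*

For $\alpha<1$ we have $\mathbb ET^{1/\gamma}\le\int p_2p_3/p_4=1$. Hence **every** density satisfies the condition with $M=1$ and $1<q\le1/\gamma$. The choice $q=1/\gamma$ gives $\theta=\alpha$. For $\alpha>1$ the condition bounds the conditional information of the higher order $1+q(\alpha-1)$.

The next definition is needed only for rates.

**Definition 3** (Regular densities). *Let $0<s\le2$, $b>0$ and $L\ge1$. The density is $(s,b,L)$-regular if*
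$$\int|p(w+u)+p(w-u)-2p(w)|\,\mathrm dw\le L|u|^s\quad\text{for all }u\in\mathbb R^d,\tag{1}$$
*and $\mathbb P(p_i(W^i)\le t)\le Lt^b$ for all $t>0$ and all $i$.*

On $[0,1]^d$ the second condition is automatic with $b=1$. Condition (1) covers compactly supported Hölder densities. With $s=1$ it also covers all densities of bounded variation.

## 4 The Estimation Problem and the Estimators

We observe i.i.d. copies $W_1,\dots,W_N$ of $W$. Let $\mathcal J_1,\dots,\mathcal J_4\subseteq\{1,\dots,N\}$ be deterministic index sets, which may overlap or coincide. Fix $k>|\gamma|$, and assume that $m=\min_i|\mathcal J_i|\ge k+3$.

**The original estimator.** Let $\rho_{i,n}$ be the distance from $W_n^i$ to its $k$th nearest neighbor in $\{W_j^i:j\in\mathcal J_i\setminus n\}$. With $B=\Gamma(k)^2/(\Gamma(k+\gamma)\Gamma(k-\gamma))$, put
$$V_{i,n}=|\mathcal J_i\setminus n|\,c_{d_i}\rho_{i,n}^{d_i},\qquad \widehat T_n=B^2\left(\frac{V_{1,n}V_{4,n}}{V_{2,n}V_{3,n}}\right)^\gamma,\qquad \widehat Q=\frac1N\sum_{n=1}^N\widehat T_n .$$

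**The capped estimator.** Let $\xi=B^2(G_1G_4/(G_2G_3))^\gamma$. Then $\mathbb E\xi=1$, and for $k>q|\gamma|$,
$$A:=M\|\xi\|_q=MB^2\left(\frac{\Gamma(k+q\gamma)\Gamma(k-q\gamma)}{\Gamma(k)^2}\right)^{2/q}<\infty .$$
Sort the terms as $\widehat T_{(1)}\ge\dots\ge\widehat T_{(N)}$ and define
$$\widetilde Q=\frac1N\sum_{j=1}^N\min\left\{\widehat T_{(j)},\ A\,(N/j)^{1/q}\right\}.\tag{2}$$

For $\alpha<1$ and $k\ge2$ the default is $q=1/\gamma$ and $M=1$. Rule (2) then caps the $j$th largest volume ratio at $(k/(k-1))^2N/j$, and there is nothing to tune. For $k=1$, take $M=1$ and any $q\in(1,1/\gamma)$.

## 5 Consistency Results and Rates

**Theorem 4** (Consistency of $\widetilde Q$). *Let $p$ satisfy the $(q,M)$ moment condition, let $k>q|\gamma|$, and let $m\to\infty$. Then $\widetilde Q\to Q$ in $L_r$ for every $r<\infty$. If $m\ge N^c$ for some $c>0$, the convergence is also almost sure. In particular, for $0<\alpha<1$ these conclusions hold for every density and every $k\ge1$.*

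**Theorem 5** (Rate of $\widetilde Q$). *Suppose in addition that $p$ is $(s,b,L)$-regular. Put $\beta(s)=\min\{1/2,\ bs/(s+bd)\}$ and $s_*=\min\{s,d_x,d_y\}$. Then*
$$\|\widetilde Q-Q\|_r\le\begin{cases}CM\,m^{-\theta\beta(s)}&\text{for disjoint index sets,}\\ CM\,m^{-\theta\beta(s_*)}(\log m)^{b+2}&\text{for arbitrary index sets,}\end{cases}$$
*where $C$ depends only on $\alpha,q,k,r,s,b,L,d$.*

**Theorem 6** (Minimax lower bound). *Let $\alpha$ be a non-integer, $q>1$ and $q|\gamma|\ge1$. Let $M>1$, or $M\geq1$ if $q\gamma=1$. Let $\mathcal P$ consist of the densities on $[0,1]^d$ that satisfy (1) and the $(q,M)$ moment condition, where $L\ge L_0(d)$. For large $N$,*
$$\inf_{\check Q}\sup_{p\in\mathcal P}\mathbb E|\check Q-Q|\ge N^{-\theta s/(s+d)}(\log N)^{-C},$$
*where the infimum is over all estimators.*

Thus, for $0<\alpha<1$, the minimax error over all densities on the cube satisfying (1) is
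$$N^{-\alpha s/(s+d)}$$
up to logarithms. The default estimator with four equal disjoint parts attains it for all $s\le2$ at once. If $s\le\min\{d_x,d_y\}$, so does the estimator without splitting, up to logarithms.

Our last main result concerns the original estimator. Call block $i$ *thick* if $P_i(\mathcal B(v,r))\ge cr^{d_i}$ for $P_i$-almost all $v$ and all $r\le1$. The *numerator blocks* are $1,4$ when $\alpha<1$, and $2,3$ when $\alpha>1$.

**Theorem 7** (Consistency of $\widehat Q$ with overlapping index sets). *Let $p$ be bounded with bounded support, and let $\nu\in\{0,1,2\}$ be the number of numerator blocks that are not thick. Suppose $q|\gamma|(\nu+4/k)<1$ for some $q>1$. Then $\widehat Q\to Q$ in $L_2$ as $m\to\infty$, for arbitrary index sets. If $p$ is regular, the bounds of Theorem 5 hold for $\widehat Q$ with $r=2$ and with $CM$ replaced by a constant depending on $p$.*

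The assumptions of Póczos and Schneider make block 1 thick. For $\alpha<1$, Theorem 7 therefore confirms their empirical observation about overlapping sets whenever $k>4(1-\alpha)/\alpha$, and continuity is not needed. For $1/2<\alpha<3/2$ and large $k$, it covers every bounded density with bounded support.

### 5.1 Proof of Consistency

We show that the empirical distribution of the $\widehat T_n$ approaches the law of $T\xi$ for every density. The cap then converts this into convergence of the mean. Define
$$\widehat S(t)=\frac1N\sum_n\mathbf 1\{\widehat T_n>t\},\qquad S(t)=\mathbb P(T\xi>t),\qquad \Delta=\sup_t|\mathbb E\widehat S(t)-S(t)|.$$
Note that $Q=\int_0^\infty S$ and $\widehat Q=\int_0^\infty\widehat S$. We will use the identity
$$\int_0^\infty\min\{(A/t)^q,\varepsilon\}\,\mathrm dt=A\varepsilon^\theta/\theta.\tag{3}$$

**Lemma 8** (Capping). *Let $H(t)=\min\{1,(A/t)^q\}$. Under the moment condition,*
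$$|\widetilde Q-Q|\le\int_0^\infty\min\{H,|\widehat S-\mathbb E\widehat S|\}\,\mathrm dt+\frac A\theta\Big(\Delta+\frac1N\Big)^\theta .$$

*Proof.* Let $H_N(t)$ be the fraction of $j\le N$ with $A(N/j)^{1/q}>t$, so that $H-1/N\le H_N\le H$. Both sequences in (2) decrease in $j$, which gives $\widetilde Q=\int_0^\infty\min\{\widehat S,H_N\}$. Markov's inequality gives $S\le H$. Therefore
$$|\min\{\widehat S,H_N\}-S|\le\min\{H,\ |\widehat S-\mathbb E\widehat S|+\Delta+1/N\}.$$
Integrate and use (3). ∎

The next three lemmas hold for every density.

**Lemma 9** (Fluctuations). *For $r\ge2$, $\ \sup_t\|\widehat S(t)-\mathbb E\widehat S(t)\|_r\le Cm^{-1/2}$, where $C=C(r,k,d)$.*

*Proof.* For $j\in\mathcal J_i$, let $R_{i,j}$ be the number of points that have $W_j$ among their $k$ nearest neighbors in search $i$. Cover $\mathbb R^{d_i}$ by a fixed finite family of cones of angular diameter less than $\pi/3$, translated to have apex $W_j^i$. A point of a cone is closer to each point of that cone lying nearer the apex than it is to the apex. So it counts toward $R_{i,j}$ only if fewer than $k$ of those nearer points have indices in $\mathcal J_i$.

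Fix a cone. List the other $N-1$ points by distance from the apex, putting those in the cone first. This is a uniformly random ordering. The cone contributes to $R_{i,j}$ at most the position of the $k$th index from $\mathcal J_i\setminus j$. That position is a sum of $k$ identically distributed gaps, each dominated by a geometric variable with mean $(N-1)/(|\mathcal J_i|-1)$. Hence $\|R_{i,j}\|_r\le CN/|\mathcal J_i|$.

Let $F=N\widehat S(t)$. Let $F^{(j)}$ and $R'_{i,j}$ be the values after $W_j$ is resampled. Then
$$|F-F^{(j)}|\le1+\sum_{i:\,j\in\mathcal J_i}(R_{i,j}+R'_{i,j}).$$
The Doob martingale increments of $F$ are conditional expectations of the $F-F^{(j)}$. The inequalities of Burkholder and Minkowski give
$$\|F-\mathbb EF\|_r^2\le C\sum_j\|F-F^{(j)}\|_r^2\le C\Big(N+\sum_i\frac{N^2}{|\mathcal J_i|}\Big)\le \frac{CN^2}m.\qquad∎$$

To bound $\Delta$, fix $0<h\le1$ and put $\lambda=\frac12(m-1)h^d\min_ic_{d_i}$. Define
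$$D_{i,h}(v)=\sup_{0<r\le h}\left|\frac{P_i(\mathcal B(v,r))}{c_{d_i}r^{d_i}}-p_i(v)\right|,$$
$$\omega(h)=\sum_i\mathbb E\min\Big\{1,\frac{D_{i,h}(W^i)}{p_i(W^i)}\Big\},\qquad\sigma(t)=\sum_i\mathbb P(p_i(W^i)\le t).$$
Let $\kappa(h)$ be the supremum of $\int\chi p$ over measurable $\chi:\mathbb R^d\to[0,1]$ such that either $\int\chi\,\mathrm dy\le c_{d_y}h^{d_y}$ for all $(x,z)$, or $\int\chi\,\mathrm dx\le c_{d_x}h^{d_x}$ for all $(y,z)$.

The functions $\omega,\sigma,\kappa$ all tend to zero at zero. For $\omega$ this follows from Lebesgue's differentiation theorem. For $\sigma$ it holds because $p_i(W^i)>0$ almost surely. For $\kappa$, approximate $p$ in $L_1$ by a bounded function with bounded support.

Fix $n$ and write $\ell_i=|\mathcal J_i\setminus n|$. Markov's inequality for $2^{-\mathrm{Bin}(\ell,\mu)}$ gives
$$\mathbb P(\mathrm{Bin}(\ell,\mu)<k)\le2^ke^{-\ell\mu/2}.\tag{4}$$

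**Lemma 10** (One search). *With $\psi(x)=\mathbb P(G>x)$,*
$$\mathbb E\sup_{u>0}\big|\mathbb P(V_{i,n}>u\mid W_n)-\psi(u\,p_i(W_n^i))\big|\le C\big[\omega(h)+\mathbb E\sigma(G/\lambda)+m^{-1/2}\big].$$

*Proof.* Condition on $W_n$ and write $v=W_n^i$. Define $r$ by $u=\ell_ic_{d_i}r^{d_i}$, and let $\mu=P_i(\mathcal B(v,r))$. The conditional probability equals $\mathbb P(\mathrm{Bin}(\ell_i,\mu)<k)$, while $\psi(x)=\mathbb P(\mathrm{Poisson}(x)<k)$.

The binomial probability is within $C\ell_i^{-1/2}$ of $\psi(\ell_i\mu)$. For $\mu\le\ell_i^{-3/4}$ this follows from Le Cam's total variation bound $\ell_i\mu^2$. For larger $\mu$, monotonicity puts both numbers below $\psi(\ell_i^{1/4})+\ell_i^{-1/2}$.

It remains to compare $\psi(\ell_i\mu)$ with $\psi(up_i(v))$. Let $\delta=D_{i,h}(v)/p_i(v)$.

- If $\delta>1/2$, the difference is at most $1\le2\min\{1,\delta\}$.
- If $\delta\le1/2$ and $r\le h$, the ratio of the two arguments lies in $[1-\delta,1+\delta]$. The difference is at most $C\delta$, because $x\psi'(x)$ is bounded.
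- If $\delta\le1/2$ and $r>h$, both arguments are at least $\lambda p_i(v)$. The difference is at most $\psi(\lambda p_i(v))$.

Finally, $\mathbb E\psi(\lambda p_i(W^i))\le\mathbb E\sigma(G/\lambda)$. ∎

For overlapping index sets we use the following form of Stone's lemma [Györfi et al., 2002, Lemma 6.2]. For every probability measure $\mu$ on $\mathbb R^j$, every point $v'$ and every $a>0$,
$$\mu\{v:\ \mu(\mathcal B(v,|v-v'|))\le a\}\le C_ja.\tag{5}$$

**Lemma 11** (Decoupling). *Let $1\le\Lambda<m-1$. The expected total variation distance between the conditional law of $(V_{1,n},\dots,V_{4,n})$ given $W_n$ and the product of its marginals is at most*
$$C\big[e^{-\Lambda/2}+\Lambda^2/m+\omega(h)+\sigma(\Lambda/\lambda)+\Lambda\kappa(h)\big].$$
*For disjoint index sets it is zero.*

*Proof.* The last statement is immediate. Condition on $W_n=w$. The product law arises if the four searches use four independent copies of the remaining sample, and we compare this experiment with the actual one. Let
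$$A_i(w)=\{w':\ P_i(\mathcal B(w^i,|w'^i-w^i|))\le\Lambda/\ell_i\}.$$
This is a cylinder over a ball centered at $w^i$, and $P(A_i)=\Lambda/\ell_i$. In search $i$, replace each observation outside $A_i$ by a blank. By (4), in either experiment the censored data determine all four distances outside an event of probability $Ce^{-\Lambda/2}$.

For a fixed index $j$, the censored data form a vector with one entry for each $i$ such that $j\in\mathcal J_i$. Its two laws have the same marginals. Let $\varepsilon_j$ be the sum, over the two laws, of the probability that at least two entries are not blank. On the set where only entry $i$ is not blank, each law equals the common $i$th marginal minus a measure of mass at most $\varepsilon_j$. The all-blank vector carries the remaining mass. Hence the two laws are within $C\varepsilon_j$ in total variation.

Different indices are independent, and a pair $i,i'$ shares at most $\min\{\ell_i,\ell_{i'}\}$ of them. The distance between the two censored experiments is therefore at most
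$$C\sum_{i<i'}\min\{\ell_i,\ell_{i'}\}\,P(A_i\cap A_{i'})+C\Lambda^2/m.$$

Call $w$ *good* if $P_i(\mathcal B(w^i,h))>\Lambda/\ell_i$ for all $i$. All four cylinders then have radius at most $h$. Whenever $D_{i,h}(w^i)\le p_i(w^i)/2$, we have $\ell_iP_i(\mathcal B(w^i,h))\ge\lambda p_i(w^i)$. So $W_n$ fails to be good with probability at most $2\omega(h)+\sigma(\Lambda/\lambda)$.

Any two blocks can be labeled so that $i'$ contains one of $x,y$ that $i$ omits. Say it is $y$. By Fubini's theorem,
$$\mathbb E\big[\mathbf 1\{W_n\text{ good}\}\,\ell_iP(A_i\cap A_{i'})\big]\le\int\chi p,\qquad\chi(w')=\ell_iP\{w:\ w'\in A_i(w),\ |y-y'|\le h\}.$$
By (5), $\ell_iP\{w:w'\in A_i(w)\}\le C\Lambda$, so $\chi\le C\Lambda$. The condition $w'\in A_i(w)$ does not involve $y'$, so also $\int\chi\,\mathrm dy'\le C\Lambda c_{d_y}h^{d_y}$. Thus $\int\chi p\le C\Lambda\kappa(h)$. ∎

*Proof of Theorem 4.* Given $W_n$, make the four volumes independent using Lemma 11. Then replace them one at a time by $G_i/p_i(W_n^i)$. With three volumes fixed, the event $\{\widehat T_n>t\}$ is a half-line in the fourth, so Lemma 10 bounds the cost of each replacement. Averaging over $n$ gives
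$$\Delta\le C\big[\omega(h)+\mathbb E\sigma(G/\lambda)+m^{-1/2}\big]+C\big[e^{-\Lambda/2}+\Lambda^2/m+\sigma(\Lambda/\lambda)+\Lambda\kappa(h)\big].\tag{6}$$
The second bracket is absent for disjoint sets. Letting $m\to\infty$, then $h\to0$, then $\Lambda\to\infty$ shows that $\Delta\to0$ for every density.

By Minkowski's inequality, Lemma 9 and (3), the integral in Lemma 8 has $L_r$ norm at most $CAm^{-\theta/2}$. Hence
$$\|\widetilde Q-Q\|_r\le CA(\Delta+m^{-1/2})^\theta\to0.\tag{7}$$
If $m\ge N^c$, take $r>2/(c\theta)$. The Borel–Cantelli lemma then shows that the same integral tends to zero almost surely. ∎

### 5.2 Proof of the Rates

*Proof of Theorem 5.* Each $p_i$ inherits (1) by integration. For $2^{-j-1}h<r\le2^{-j}h$, the expression in the definition of $D_{i,h}(v)$ is at most $2^d$ times the average of $|p_i(v+u)+p_i(v-u)-2p_i(v)|$ over $|u|\le2^{-j}h$. Summing over $j\ge0$ and integrating in $v$ gives
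$$\omega(h)\le\sum_i\int D_{i,h}\le Ch^s.$$
Also $\mathbb E\sigma(G/\lambda)\le C(mh^d)^{-b}$. For disjoint sets, take $h=m^{-b/(s+bd)}$ in (6) and apply (7).

For arbitrary sets we also need to bound $\kappa$. Let $\chi_0$ be admissible in its definition, say with respect to $y$. Let $\chi_{j+1}$ be the average of $\chi_j$ over shifts in $y$ of length at most $2^jh$. Averaging preserves integrals in $y$, so $\chi_j\le2^{-(j-1)d_y}$ for all $j\geq0$. Moving the symmetric average onto $p$ and using (1) gives
$$\Big|\int(\chi_j-\chi_{j+1})p\Big|\le2^{-(j-1)d_y}L(2^jh)^s.$$
Sum over $j<J=\lceil\log_2(1/h)\rceil$, and note that $\int\chi_Jp\le(2h)^{d_y}$. This yields $\kappa(h)\le Ch^{s_*}\log(2/h)$. Now take $\Lambda=\log m$ and $h=m^{-b/(s_*+bd)}$ in (6), and apply (7). ∎

*Proof of Theorem 6.* We construct two priors that give nearly the same law to the data but different values to $Q$.

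**The densities.** Let $f_0,f_1$ be smooth densities of $x$ with disjoint compact supports in the unit cube, such that $f_1=1$ on $U_x=[1/8,3/8]^{d_x}$. Choose $g_0,g_1,U_y$ for $y$ and $\zeta_0,\zeta_1,U_z$ for $z$ in the same way. Set
$$h=\frac1{4\lceil N^{1/(s+d)}\rceil},\qquad\varepsilon=h^s,\qquad K=\lceil\log N\rceil,\qquad\tau=\varepsilon^{-1/q}K^{-(4\alpha+5)|\gamma|}.$$
If $\alpha<1$, put $u=v=3\varepsilon\tau^{1/\gamma}$. If $\alpha>1$, define $u,v$ by $u=\varepsilon K^{2\alpha+2}$ and $v+2u=\varepsilon K^{4\alpha+4}\tau^{1/|\gamma|}$. Since $q|\gamma|\ge1$ and $\tau$ grows like a power of $N$, in both cases we have, for large $N$,
$$\Big(\frac{u^2}{\varepsilon(v+2u)}\Big)^\gamma=\tau,\qquad\varepsilon K^{2\alpha+2}\le u\le v\le\frac1K.$$

Tile $U_x\times U_y\times U_z$ by cubes of side $h$, indexed by $a$. Let $\phi$ be a smooth function with values in $[0,1]$, supported inside $(0,1)^d$ and equal to 1 on a ball. Let $\phi_a$ be its copy rescaled to cube $a$. For $\vartheta_a\in[0,K^2]$, put $F=K^{-2}(1+\sum_a\vartheta_a\phi_a)$, so that $K^{-2}\le F\le2$. Define
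$$p_\vartheta=\big[\varepsilon Ff_1g_1+u(f_1g_0+f_0g_1)+vf_0g_0\big]\zeta_1+r_\vartheta f_0g_0\zeta_0,$$
where $r_\vartheta=1-2u-v-O(\varepsilon)$ makes the total mass one. Second differences of $p_\vartheta$ with step length $t$ are bounded by $C\min\{1,t^2\}+C\varepsilon\min\{1,t^2/h^2\}\le Ct^s$. Thus (1) holds for $L\ge L_0(d)$.

**The functional.** Where $\zeta_1>0$, the marginals are
$$p_2=[(u+O(\varepsilon))f_1+(u+v)f_0]\zeta_1,\qquad p_4=(v+2u+O(\varepsilon))\zeta_1,$$
and $p_3$ is analogous to $p_2$. On the components of $p_\vartheta$ we therefore have the following values.

| Component | Mass | $T$ |
|---|---|---|
| $f_1g_1\zeta_1$ | $O(\varepsilon)$ | $\tau F^{-\gamma}(1+O(\varepsilon/u))$ |
| $f_1g_0\zeta_1$ and $f_0g_1\zeta_1$ | $u$ each | $\big(\frac{u+v}{v+2u}\big)^\gamma(1+O(\varepsilon/u))$ |
| $f_0g_0\zeta_1$ | $v$ | $\big(\frac{(u+v)^2}{v(v+2u)}\big)^\gamma(1+O(\varepsilon/v))$ |
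| $f_0g_0\zeta_0$ | $r_\vartheta$ | $1$ |

It follows that $\mathbb ET^q\le1+Cv+C\varepsilon\tau^qK^{2q|\gamma|}=1+o(1)$. So $p_\vartheta\in\mathcal P$ for large $N$. (When $q\gamma=1$ the moment condition is automatic.) With $\Phi(x)=\int_{[0,1]^d}(1+x\phi)^\alpha$, the table also gives
$$Q(p_\vartheta)=Q_0+\tau\varepsilon K^{-2\alpha}\Big[h^d\sum_a\Phi(\vartheta_a)+O(K^{-2})\Big],\tag{8}$$
uniformly in $\vartheta$, where $Q_0$ does not depend on $\vartheta$.

**The priors.** For $0\le j\le K$, let $w_j=\prod_{0\le i\le K,\,i\ne j}(j^2-i^2)^{-1}$. These are the divided difference weights at the nodes $j^2$, so they annihilate polynomials of degree less than $K$. We have $|w_0|=1/K!^2$, and $|w_j|=2/((K-j)!(K+j)!)\le2/K!^2$ for $j\ge1$.

Let $\mu_\pm$ be the positive and negative parts of $\sum_jw_j\delta_{j^2}$, normalized to be probability measures. Their moments of order less than $K$ agree.

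For $t\ge1$ and $K>\alpha$, write the divided difference as a Cauchy integral and move the contour to the branch cut. This gives
$$\sum_jw_j(j^2+t)^\alpha=(-1)^{K+1}\frac{\sin\pi\alpha}\pi\int_0^\infty\frac{x^\alpha\,\mathrm dx}{\prod_{j=0}^K(j^2+t+x)}.$$
The sign does not depend on $t$. At $t=1$ the absolute value is at least $c/K!^2$, as one sees by restricting to $x\le1$ and using $\prod_{j=0}^K(j^2+2)\le CK!^2$.

Where $\phi>0$ we have $(1+x\phi)^\alpha=\phi^\alpha(x+1/\phi)^\alpha$, and $\phi=1$ on a ball. Hence $|\sum_jw_j\Phi(j^2)|\ge c/K!^2$, and so
$$\Big|\int\Phi\,\mathrm d\mu_+-\int\Phi\,\mathrm d\mu_-\Big|\ge c/K.$$

Draw the $\vartheta_a$ independently, all from $\mu_+$ or all from $\mu_-$. The two means of $h^d\sum_a\Phi(\vartheta_a)$ differ by at least $c/K$. Its standard deviation is $O(h^{d/2}K^{2\alpha})=o(1/K)$. By (8), with probability $1-o(1)$ the two priors place $Q$ in two intervals at distance at least $c\tau\varepsilon K^{-2\alpha-1}$.

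**Indistinguishability.** Let $\eta=\varepsilon\int\phi_a\le h^{s+d}\le1/N$. For some $\bar p\ge0$ that does not depend on $\vartheta$,
$$p_\vartheta=\bar p+\eta\sum_a\Big[\frac{\vartheta_a}{K^2}\,\frac{\phi_a}{\int\phi_a}+\Big(1-\frac{\vartheta_a}{K^2}\Big)f_0g_0\zeta_0\Big].$$
Label an observation $a$ if it is drawn from the $a$th bracket, and leave it unlabeled if it is drawn from $\bar p$. The law of the labels does not depend on $\vartheta$. Given the labels, the likelihood is a product of polynomials in the individual $\vartheta_a$, whose degrees are at most the label counts.

The two mixtures therefore agree unless some label occurs at least $K$ times. This has probability at most $CN(N\eta)^K/K!\to0$. So their total variation distance tends to zero, and every estimator has maximal risk at least $c\tau\varepsilon K^{-2\alpha-1}$. Since $\tau\varepsilon=\varepsilon^\theta K^{-(4\alpha+5)|\gamma|}$, the theorem follows. ∎

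### 5.3 Proof for the Original Estimator

*Proof of Theorem 7.* Write $\langle\cdot\rangle$ for the average over $n$. We need three moment bounds.

First, every $p_i$ is bounded, so $\mathbb P(V_{i,n}\le u)\le Cu^k$. Thus $\|\langle V_i^{-a}\rangle\|_2\le C$ for $0<a<k/2$.

Second, for a thick block, (4) and the bounded support give $\mathbb P(V_{i,n}>u)\le2^ke^{-cu}$. Thus $\|\langle V_i^a\rangle\|_2\le C$ for every $a>0$.

Third, $\|\langle V_i\rangle\|_2\le C$ for every block. To see this, fix $n,n'$ and let $\bar\rho_j$ be the $(k+1)$th neighbor distances within the set $\mathcal I=\mathcal J_i\cup\{n,n'\}$. Then $\rho_{i,n}\le\bar\rho_n$ and $\rho_{i,n'}\le\bar\rho_{n'}$. No point lies in more than $k+1$ of the open balls with centers $W_j^i$ and radii $\bar\rho_j/2$, as one sees by considering the largest ball containing it. Since the support is bounded, $\sum_{j\in\mathcal I}\bar\rho_j^{d_i}\le C$. Squaring and using exchangeability gives $\mathbb EV_{i,n}V_{i,n'}\le C$ for $n\ne n'$ and $\mathbb EV_{i,n}^2\le CN$, which proves the claim.

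Choose $a_i=1$ for numerator blocks that are not thick, $a_i$ large for thick numerator blocks, and $a_i$ slightly below $k/2$ for the other two blocks. By hypothesis we can arrange that $\sum_iq|\gamma|/a_i\le1$. The weighted arithmetic–geometric mean inequality gives
$$\widehat T_n^q\le C\Big(1+\sum_iV_{i,n}^{\pm a_i}\Big),$$
with plus signs for the numerator blocks. Hence $\|\langle\widehat T^q\rangle\|_2\le C$, and so $\|\widehat S(t)\|_2\le Ct^{-q}$. Since $\Delta\to0$, also $S(t)\le Ct^{-q}$. Lemma 9 and (3) now give
$$\|\widehat Q-Q\|_2\le\int_0^\infty\min\{Ct^{-q},\ \Delta+Cm^{-1/2}\}\,\mathrm dt\le C(\Delta+m^{-1/2})^\theta.$$
The bounds on $\Delta$ from Sections 5.1 and 5.2 finish the proof. ∎

## 6 Counterexamples

The first result shows that Theorem 4 is false without the cap. It also shows that, for bounded densities with bounded support, the threshold $\alpha=1/2$ obtained from Theorem 7 cannot be lowered.

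**Theorem 12** (Divergence of $\widehat Q$). *Fix $k$, let $m\ge cN$, and put $d_0=\min\{d_x,d_y\}$.*

*(a) For $0<\alpha<1$ there is a density on $[0,1]^d$ with $Q=1$ for which $\widehat Q$ is not bounded in probability.*

*(b) For $0<\alpha<1/2$ and $0<s<(1-2\alpha)d_0$, there is a compactly supported $s$-Hölder density for which $\widehat Q$ is not bounded in probability.*

*Proof.* (a) Let $Y$ be uniform on the unit cube and independent of $(X,Z)$, so that $Q=1$. Put $\delta_j=\exp(-4^j)$. With probability $2^{-j}$, $j\ge1$, draw $(X,Z)$ uniformly from $[0,\delta_j]^{d_x}\times[2^{-j},2^{-j}+\delta_j]^{d_z}$.

Take $N=4^j$. With probability tending to one, the following hold:

- each index set contains more than $k$ points of component $j$;
- all $Y$ values are at least $N^{-3}$ apart;
- each $Z$ value of component $j$ is at least $\delta_jN^{-3}$ from all other $Z$ values.

A point of component $j$ then has $\rho_1\ge N^{-3}$, $\rho_4\ge\delta_jN^{-3}$, $\rho_2\le C\delta_j$ and $\rho_3\le C$. Hence $\widehat Q\ge cN^{-1}(N^{-6d}e^{Nd_x})^\gamma\to\infty$.

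(b) We use the functions and cubes of Section 5.2. Choose cubes $E_1,E_2,\ldots\subset U_z$, each at positive distance from the union of the others. Tile $E_j$ by cells of side $\delta=\delta_j$, colored as a chessboard. Take a smooth nonzero bump with values in $[0,1]$ and support in $[1/4,3/4]^{d_z}$. Let $u_j(z)$ and $v_j(z)$ be the sums of its rescaled copies over the black and the white cells. Define
$$p=\sum_j\big[\delta_j^su_j(f_1g_0+f_0g_1)+\delta_j^{s+d_0}v_jf_1g_1\big]+r_0f_0g_0\zeta_0,$$
where $r_0>0$ makes the mass one. The bumps have disjoint supports and uniformly bounded $s$-Hölder norms, so $p$ is $s$-Hölder.

Fix $j$. The constants below may depend on $j$, but not on any of the cell sizes. Call $w$ *light* if $x\in U_x$, $y\in U_y$ and $v_j(z)>0$. At a light point,
$$P_i(\mathcal B(w^i,r))\le C\delta^{s+d_0}r^{d_i}\quad\text{for }i=1,\ r\le c,\quad\text{and for }i=4,\ r\le\delta/4,$$
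$$P_i(\mathcal B(w^i,r))\ge c\,\delta^sr^{d_i}\quad\text{for }i=2,3,\ \ C\delta\le r\le c.$$

Take $N=\lceil\delta^{-s-d_0-d_z}\rceil$ with $\delta$ small. Use the first bound, with a union bound, at $r^{d_i}$ equal to a small multiple of $\delta^{d_z}$. Use the second, with (4), at $r^{d_i}$ equal to a large multiple of $\delta^{d_0+d_z}$. The latter radius is admissible because $d_0+d_z\le d_i$. Given that $W_n$ is light, with probability at least $0.9$ we obtain
$$V_{1,n},V_{4,n}\ge c\delta^{-s-d_0},\qquad V_{2,n},V_{3,n}\le C\delta^{-s},$$
and therefore $\widehat T_n\ge c\delta^{-2d_0\gamma}$.

The number of light points is binomial with mean $\mu\ge cN\delta^{s+d_0}$, which tends to infinity as $\delta\to0$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$ there are $\mu/2$ light points satisfying the last bound. On this event $\widehat Q\ge c\,\delta^{s-(1-2\alpha)d_0}$. Choose $\delta_j$ so small that this exceeds $j$. ∎

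For $\alpha>1$, the estimator (2) uses the bound $M$. Knowing only that some such bound exists is not enough for any method.

**Theorem 13** (Orders above one). *Let $\alpha>1$. No sequence of estimators converges in probability to $Q$ for all densities on $[0,1]^d$ for which $T$ is bounded.*

*Proof.* Suppose $\check Q_N$ does. Let $Z$ be uniform, and call $\{2^{-j}\le z_1<2^{1-j}\}$ slab $j$. Choose integers $n_j$ with $2^{-j}n_j^{\alpha-1}\ge3$. For $1\le a\le n_j$, let $D_{j,a}$ be the box of all $(x,y)$ with $x_1,y_1\in[(a-1)/n_j,a/n_j)$. On slab $j$ we use three types of conditional law for $(X,Y)$.

- *Flat:* uniform on the unit cube. Then $T=1$.
- *Dependent:* uniform on $\bigcup_aD_{j,a}$. Then $T=n_j^{\alpha-1}$, so $Q\ge3$.
- *Layered:* the slab is cut into equal layers, and on each layer $(X,Y)$ is uniform on a single box $D_{j,a}$. Then $T=1$.

Start with all slabs flat. At step $t$, make a new slab $j_t$ dependent. By consistency there is $N_t>N_{t-1}$ with $\mathbb P(\check Q_{N_t}>2)>0.9$.

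Now make this slab layered, assigning boxes to layers independently and uniformly. Given $Z$ values of which no two share a layer, the averaged law of the sample is unchanged. So with sufficiently thin layers, some fixed assignment has $\mathbb P(\check Q_{N_t}>2)>0.8$. Keep that assignment, and choose $j_{t+1}>j_t$ with $N_t2^{1-j_{t+1}}\le0.1$.

The final density has $T\equiv1$, so $Q=1$. The steps after step $t$ change the law of $N_t$ observations by at most $0.1$ in total variation. Hence $\mathbb P(\check Q_{N_t}>2)>0.7$ for every $t$, a contradiction. ∎

## 7 Discussion and Conclusion

Among the orders $\alpha\ne1$, conditional Rényi information can be estimated consistently at every density where it is finite exactly when $\alpha<1$. In that range a fixed number of neighbors and one sort suffice. The same rule attains the minimax exponent $\alpha s/(s+d)$ for all $s\le2$. Lemma 11 also establishes, for every density, the asymptotic independence of the four searches that Póczos and Schneider [2012] inferred from their experiments.

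Some questions remain. Our upper and lower bounds differ by logarithms, and they do not cover $s>2$. For $\alpha>1$ the lower bound excludes integer orders and the range $q(\alpha-1)<1$. We do not know whether overlapping index sets attain the optimal exponent when $s>\min\{d_x,d_y\}$, or whether the original estimator is consistent at $\alpha=1/2$ for all bounded densities on the cube. We have not treated the two-sample conditional divergences.
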